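# A short proof of the convergence rate of a forward-backward type primal-dual splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boţ and Csetnek on Vũ's primal-dual splitting algorithm in Hilbert spaces. Assuming solvable optimality conditions and their step size restriction, the theorem asserts weak convergence of the iterates and an $\mathcal O(1/N)$ bound for the primal-dual gap of the averaged iterates over bounded sets. Under further Lipschitz or domain-type assumptions, it gives the same bound for the objective values. We derive all these statements, with the original constant, from one summation by parts along the path that runs through the iterates and ends at the test point. No Lyapunov function is constructed, and no convergence theorem for splitting methods is invoked.

**Key Words.** convex optimization, primal-dual splitting, gap function, convergence rate, summation by parts

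**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Many convex problems in imaging and machine learning combine smooth terms, nonsmooth terms and linear operators. Primal-dual splitting methods, such as that of Chambolle and Pock [4] and its extensions by Condat [7] and Vũ [18], treat each of these separately. For Vũ's method, which also admits infimal convolutions, Boţ and Csetnek [3, Theorem 9] proved a rate of order $\mathcal O(1/N)$. Their proof is written out for one composite term and takes the convergence of the iterates from [18].

Shorter arguments are known for a neighbouring estimate. Following He and Yuan [10], one regards the method as a proximal or forward-backward iteration in the metric of a block operator; see Chambolle and Pock [5], Davis [9], and Clason and Valkonen [6, Chapter 11]. The shortest version we know is due to Lu and Yang [12], and Dai and Yan [8] recently treated larger step sizes in finite dimensions. These arguments average the pairs $(x_n,v_n)$. The theorem in [3] concerns the shifted pairs $(x_{n+1},v_n)$ and has a different constant.

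Our aim is a simpler proof of the whole of that theorem, for any number of composite terms. At each shifted pair, the saddle operator contains a difference $\xi_{n-1}-\xi_n$ of explicit vectors. Summing by parts gives an exact identity, and one estimate of it yields the gap bound as well as everything needed for weak convergence.

The individual devices have precedents.

- Jiang and Vandenberghe [11, Section 5.1.2] absorb the gradient step of the Condat–Vũ method into a Bregman kernel.
- Correction terms like the one in $\xi_n$ occur in the work of Monteiro and Svaiter [14], and in the Lyapunov functions of [1, 15].
- Treating the test point as a last iterate is familiar from regret analysis, see [13, Theorem B.4]. The resulting sum is of the kind that defines cyclic monotonicity [17].
- The uniqueness of the weak cluster point is shown by a variant of Opial's argument [16], and the passage from the gap to the objective values follows [3].

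What we contribute is their combination into the proof below. This section fixes the notation and the problem. Section 2 contains the theorem, its proof and a comparison with the earlier arguments.

Let $\mathcal H$ be a real Hilbert space, with weak and strong convergence written $\rightharpoonup$ and $\to$. Let $\Gamma(\mathcal H)$ be the set of proper, convex, lower semicontinuous functions on $\mathcal H$. The symbols $f^*$, $\partial f$, $\operatorname{prox}_f$ and $f\Box g$ stand for conjugate, subdifferential, proximal mapping and infimal convolution, and $\partial f\Box\partial g=((\partial f)^{-1}+(\partial g)^{-1})^{-1}$. For a differentiable function $h$ we write
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$
We use only the following textbook facts. They can be found in [2]; see in particular Corollary 8.30, Propositions 15.2 and 16.14, and Theorem 18.15 there.

**(F1)** Every $f\in\Gamma(\mathcal H)$ is weakly lower semicontinuous and bounded below on bounded sets. Moreover $f^*\in\Gamma(\mathcal H)$, $f^{**}=f$ and $(\partial f)^{-1}=\partial f^*$. For $\gamma>0$, we have $p=\operatorname{prox}_{\gamma f}(x)$ if and only if $\gamma^{-1}(x-p)\in\partial f(p)$.

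**(F2)** If $f,g\in\Gamma(\mathcal H)$ and $g$ is real-valued, then $\partial g$ is locally bounded with nonempty values, $\partial(f+g)=\partial f+\partial g$ and $(f+g)^*=f^*\Box g^*$.

**(F3)** The conjugate of a $\nu$-strongly convex function in $\Gamma(\mathcal H)$ is real-valued and has a $\nu^{-1}$-Lipschitz gradient. If $h$ is convex and has an $\eta^{-1}$-Lipschitz gradient, then
$$\frac\eta2\|\nabla h(x)-\nabla h(y)\|^2\le D_h(x,y)\le\frac1{2\eta}\|x-y\|^2\qquad\forall x,y\in\mathcal H. \tag{1}$$

### 1.1 Problem formulation

**Problem 1** *The data are real Hilbert spaces $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$, positive numbers $\eta,\nu_1,\dots,\nu_m$, and*

- *$z\in\mathcal H$, $f\in\Gamma(\mathcal H)$, and a convex function $h:\mathcal H\to\mathbb R$ with $\eta^{-1}$-Lipschitz gradient;*
- *for each $i$, a vector $r_i\in\mathcal G_i$, functions $g_i,l_i\in\Gamma(\mathcal G_i)$ with $l_i$ being $\nu_i$-strongly convex, and a nonzero bounded linear operator $L_i:\mathcal H\to\mathcal G_i$.*

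*The primal problem is to minimize over $x\in\mathcal H$*
$$P(x)=f(x)+\sum_{i=1}^m(g_i\Box l_i)(L_ix-r_i)+h(x)-\langle x,z\rangle . \tag{2}$$
*The dual problem is to maximize over $\mathbf v=(v_1,\dots,v_m)\in\mathcal G:=\mathcal G_1\times\dots\times\mathcal G_m$*
$$\Psi(\mathbf v)=-(f^*\Box h^*)\Big(z-\sum_{i=1}^mL_i^*v_i\Big)-\sum_{i=1}^m\big(g_i^*(v_i)+l_i^*(v_i)+\langle v_i,r_i\rangle\big). \tag{3}$$

Put $Lx=(L_1x,\dots,L_mx)$ and
$$F(x)=f(x)+h(x)-\langle x,z\rangle,\qquad Q(\mathbf v)=\sum_{i=1}^m\big(g_i^*(v_i)+l_i^*(v_i)+\langle v_i,r_i\rangle\big).$$
On $\mathcal K=\mathcal H\times\mathcal G$ consider the saddle operator and its set of zeros,
$$T(x,\mathbf v)=\big(\partial F(x)+L^*\mathbf v\big)\times\big(\partial Q(\mathbf v)-Lx\big),\qquad Z=\{u\in\mathcal K:0\in Tu\}.$$

**Remark 2** By (F1)–(F3), $(\bar x,\bar{\mathbf v})\in Z$ is equivalent to the optimality conditions
$$z-\sum_{i=1}^mL_i^*\bar v_i\in\partial f(\bar x)+\nabla h(\bar x),\qquad \bar v_i\in(\partial g_i\Box\partial l_i)(L_i\bar x-r_i),\quad i=1,\dots,m. \tag{4}$$
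The same facts give $g_i\Box l_i=(g_i^*+l_i^*)^*\in\Gamma(\mathcal G_i)$, as well as $P(x)=F(x)+Q^*(Lx)$ and $\Psi(\mathbf v)=-F^*(-L^*\mathbf v)-Q(\mathbf v)$. Hence
$$P(x)-\Psi(\mathbf v)=\big[F(x)+F^*(-L^*\mathbf v)+\langle Lx,\mathbf v\rangle\big]+\big[Q(\mathbf v)+Q^*(Lx)-\langle Lx,\mathbf v\rangle\big].$$
Both brackets are nonnegative by the Young–Fenchel inequality, and both vanish on $Z$. So every point of $Z$ consists of a primal and a dual optimal solution with equal objective values.

## 2 Convergence rate

Let $\Phi(x,\mathbf v)=F(x)+\langle Lx,\mathbf v\rangle-Q(\mathbf v)$ and $\Omega=\operatorname{dom}F\times\operatorname{dom}Q$. For points $w=(x',\mathbf v')$ and $u=(x,\mathbf v)$ of $\mathcal K$, at least one of which lies in $\Omega$, set
$$\Delta(w,u)=\Phi(x',\mathbf v)-\Phi(x,\mathbf v')=-\Delta(u,w).$$
For nonempty bounded sets $B_1\subseteq\mathcal H$ and $B_2\subseteq\mathcal G$, the *primal-dual gap* of [3, 4] at $w\in\Omega$ is
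$$\operatorname{Gap}_{B_1,B_2}(w)=\sup_{\mathbf v\in B_2}\Phi(x',\mathbf v)-\inf_{x\in B_1}\Phi(x,\mathbf v')=\sup_{u\in B_1\times B_2}\Delta(w,u).$$

If $w\in\Omega$, the function $\Delta(\cdot,w)$ belongs to $\Gamma(\mathcal K)$ and has domain $\Omega$. It vanishes at $w$, and its subdifferential there is $Tw$. Consequently, for $w\in\Omega$,
$$\xi\in Tw\iff\Delta(w,u)\le\langle\xi,w-u\rangle\quad\forall u\in\Omega. \tag{5}$$
For $u\notin\Omega$ we have $\Delta(w,u)=-\infty$, so such points play no role in upper bounds.

**Theorem 3** (Boţ and Csetnek [3, Theorem 9]) *For the data of Problem 1, assume*
$$z\in\operatorname{ran}\Big(\partial f+\sum_{i=1}^mL_i^*\big((\partial g_i\Box\partial l_i)(L_i\cdot-r_i)\big)+\nabla h\Big). \tag{6}$$
*Choose $\tau,\sigma_1,\dots,\sigma_m>0$ so that, with $\rho=\big(\tau\sum_{i=1}^m\sigma_i\|L_i\|^2\big)^{1/2}$,*
$$\min\{\tau^{-1},\sigma_1^{-1},\dots,\sigma_m^{-1}\}\cdot\min\{\eta,\nu_1,\dots,\nu_m\}\cdot(1-\rho)>1. \tag{7}$$
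*Starting from any $(x_0,\mathbf v_0)\in\mathcal K$, define $x_n$ and $\mathbf v_n=(v_{1,n},\dots,v_{m,n})$ by*
$$\begin{aligned}
x_{n+1}&=\operatorname{prox}_{\tau f}\big[x_n-\tau\big(L^*\mathbf v_n+\nabla h(x_n)-z\big)\big],\\
v_{i,n+1}&=\operatorname{prox}_{\sigma_ig_i^*}\big[v_{i,n}+\sigma_i\big(L_i(2x_{n+1}-x_n)-\nabla l_i^*(v_{i,n})-r_i\big)\big].
\end{aligned} \tag{8}$$
*For $N\ge1$ put $x^N=\frac1N\sum_{n=1}^Nx_{n+1}$ and $\mathbf v^N=\frac1N\sum_{n=1}^N\mathbf v_n$.*

*(a) The sequence $(x_n,\mathbf v_n)$ converges weakly to a pair $(\bar x,\bar{\mathbf v})$ satisfying (4). Moreover, $\bar x$ minimizes $P$, $\bar{\mathbf v}$ maximizes $\Psi$, and $P(\bar x)=\Psi(\bar{\mathbf v})$.*

*(b) We have $(x^N,\mathbf v^N)\rightharpoonup(\bar x,\bar{\mathbf v})$. For all nonempty bounded $B_1\subseteq\mathcal H$, $B_2\subseteq\mathcal G$ and all $N\ge1$,*
$$\operatorname{Gap}_{B_1,B_2}(x^N,\mathbf v^N)\le\frac{C(B_1,B_2)}N,$$
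*where*
$$\begin{aligned}
C(B_1,B_2)={}&\sup_{x\in B_1}\frac{\|x_1-x\|^2}{2\tau}+\frac\rho{2\tau}\|x_1-x_0\|^2\\
&+\sup_{\mathbf v\in B_2}\sum_{i=1}^m\Big(\frac{\|v_{i,0}-v_i\|^2}{2\sigma_i}+\langle L_i(x_1-x_0),v_{i,0}-v_i\rangle\Big).
\end{aligned}$$

*(c) Suppose that every $g_i$ is Lipschitz continuous on $\mathcal G_i$. Then $V=\prod_i\operatorname{dom}g_i^*$ is bounded, and for all bounded sets $B_1\ni\bar x$ and $B_2\supseteq V$,*
$$0\le P(x^N)-P(\bar x)\le\frac{C(B_1,B_2)}N\qquad\forall N\ge1. \tag{9}$$

*(d) Suppose that $\operatorname{dom}g_i+\operatorname{dom}l_i=\mathcal G_i$ for every $i$. Suppose also that (d1) $\mathcal H$ is finite-dimensional, or (d2) all $\mathcal G_i$ are finite-dimensional, or (d3) $h$ is strongly convex. Then the conclusions of (c) hold with*
$$V=\prod_{i=1}^m\bigcup_{N\ge1}\partial(g_i\Box l_i)(L_ix^N-r_i).$$

By (a), one may take for $B_1$ in (c) and (d) any bounded, weakly sequentially closed set containing all $x_n$, as is done in [3].

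**Proof.** Let $\beta=\max\{\tau/\eta,\sigma_1/\nu_1,\dots,\sigma_m/\nu_m\}$. By (7), $\varepsilon:=1-\beta-\rho>0$. We keep the given inner products and abbreviate
$$|x|^2=\frac{\|x\|^2}\tau,\qquad|\mathbf v|^2=\sum_i\frac{\|v_i\|^2}{\sigma_i},\qquad|(x,\mathbf v)|^2=|x|^2+|\mathbf v|^2 .$$
Define $s(x,\mathbf v)=h(x)+\sum_il_i^*(v_i)$ and $\varphi=\frac12|\cdot|^2-s$. By (1) we have $0\le D_s(w,u)\le\frac\beta2|w-u|^2$, and the Cauchy–Schwarz inequality gives $\langle Lx,\mathbf v\rangle\le\rho|x||\mathbf v|$. Therefore
$$\frac{1-\beta}2|w-u|^2\le D_\varphi(w,u)\le\frac12|w-u|^2,\qquad\langle Lx,\mathbf v\rangle\le\frac\rho2\big(|x|^2+|\mathbf v|^2\big). \tag{10}$$

*The iteration as one inclusion.* For $n\ge0$ put
$$w_n=(x_{n+1},\mathbf v_n),\qquad\xi_n=\nabla\varphi(w_n)+\big(0,L(x_{n+1}-x_n)\big).$$
For $n\ge1$, (8) and (F1) give
$$\begin{aligned}
\tau^{-1}(x_n-x_{n+1})-L^*\mathbf v_n-\nabla h(x_n)+z&\in\partial f(x_{n+1}),\\
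\sigma_i^{-1}(v_{i,n-1}-v_{i,n})+L_i(2x_n-x_{n-1})-\nabla l_i^*(v_{i,n-1})-r_i&\in\partial g_i^*(v_{i,n}).
\end{aligned}$$
Add $\nabla h(x_{n+1})-z+L^*\mathbf v_n$ to the first line and $\nabla l_i^*(v_{i,n})+r_i-L_ix_{n+1}$ to the second. The result is $\xi_{n-1}-\xi_n\in Tw_n$. Thus $w_n\in\Omega$, and by (5),
$$\Delta(w_n,u)\le t_n(u):=\langle\xi_{n-1}-\xi_n,w_n-u\rangle\qquad\forall u\in\mathcal K,\ n\ge1. \tag{11}$$

*Summation by parts.* Fix $N\ge1$ and $u=(x,\mathbf v)\in\mathcal K$, and consider the path
$$(p_0,\dots,p_N,p_{N+1})=(w_0,\dots,w_N,u).$$
Write $p_n-p_{n-1}=(a_n,b_n)\in\mathcal H\times\mathcal G$ for $1\le n\le N+1$, and let $a_0=x_1-x_0$. Then $\xi_n=\nabla\varphi(p_n)+(0,La_n)$ for $0\le n\le N$, and
$$\begin{aligned}
\sum_{n=1}^Nt_n(u)&=\langle\xi_0,w_0-u\rangle+\sum_{n=0}^N\langle\xi_n,p_{n+1}-p_n\rangle\\
&=D_\varphi(u,w_0)+\langle La_0,\mathbf v_0-\mathbf v\rangle+\sum_{n=0}^N\big(\langle La_n,b_{n+1}\rangle-D_\varphi(p_{n+1},p_n)\big).
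\end{aligned}$$
The first equality collects the coefficient of each $\xi_n$. The second uses $\langle\nabla\varphi(p_n),p_{n+1}-p_n\rangle=\varphi(p_{n+1})-\varphi(p_n)-D_\varphi(p_{n+1},p_n)$.

Now apply (10), noting that $\sum_{n=0}^N(|a_n|^2+|b_{n+1}|^2)\le|a_0|^2+\sum_{n=0}^N|p_{n+1}-p_n|^2$. This gives
$$\boxed{\ \sum_{n=1}^Nt_n(u)+\frac\varepsilon2\Big(\sum_{n=1}^N|w_n-w_{n-1}|^2+|u-w_N|^2\Big)\le c(u)\ } \tag{12}$$
with
$$c(u)=\tfrac12|u-w_0|^2+\tfrac\rho2|x_1-x_0|^2+\langle L(x_1-x_0),\mathbf v_0-\mathbf v\rangle .$$
All four assertions follow from (11) and (12).

(a) Condition (6) says that (4) is solvable, so $Z\ne\emptyset$. Let $u\in Z$. By the sum rule, the convex function $\Delta(\cdot,u)-s$ has the subgradient $-\nabla s(u)$ at $u$. Hence
$$0\le D_s(w_n,u)\le\Delta(w_n,u)\le t_n(u). \tag{13}$$
All terms on the left of (12) are therefore nonnegative. It follows that $(w_n)$ is bounded, $w_n-w_{n-1}\to0$, and $\sum_nt_n(u)$ converges for every $u\in Z$.

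By (13) and (1), $\nabla s(w_n)$ converges strongly. So does $\xi_n-\Lambda w_n$, where $\Lambda(x,\mathbf v)=(x/\tau,v_1/\sigma_1,\dots,v_m/\sigma_m)$ is the gradient of $\frac12|\cdot|^2$. In particular $\xi_{n-1}-\xi_n\to0$, so $t_n(u)\to0$ for every $u\in\mathcal K$.

Let $w$ be a weak sequential cluster point of $(w_n)$. By (11) and weak lower semicontinuity, $\Delta(w,u)\le0$ for all $u\in\Omega$. Thus $w\in\Omega$, and $w\in Z$ by (5). If $w'$ is another such point, then
$$\langle\xi_0-\xi_N,w'-w\rangle=\sum_{n=1}^Nt_n(w)-\sum_{n=1}^Nt_n(w')$$
converges as $N\to\infty$, and hence so does $\langle\Lambda w_N,w'-w\rangle$. Equating the limits along the two subsequences gives $|w'-w|^2=0$. So $(w_n)$, and with it $(x_n,\mathbf v_n)$, converges weakly to some $(\bar x,\bar{\mathbf v})\in Z$. Remark 2 supplies the remaining claims.

(b) The points $w^N=(x^N,\mathbf v^N)=\frac1N\sum_{n=1}^Nw_n$ lie in $\Omega$. As Cesàro means, they have the same weak limit as $(w_n)$. Jensen's inequality, (11) and (12) give $\Delta(w^N,u)\le c(u)/N$ for all $u$. Finally, $\sup_{u\in B_1\times B_2}c(u)=C(B_1,B_2)$.

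(c) and (d). It suffices to show that $V$ is bounded and that, for $B_2\supseteq V$,
$$Q^*(Lx^N)=\sup_{\mathbf v\in B_2}\big\{\langle Lx^N,\mathbf v\rangle-Q(\mathbf v)\big\}. \tag{14}$$
Indeed, (14) means $P(x^N)=\sup_{\mathbf v\in B_2}\Phi(x^N,\mathbf v)$. Since $\bar x\in B_1$ is optimal and $\Phi(\bar x,\mathbf v^N)\le P(\bar x)$, we obtain
$$0\le P(x^N)-P(\bar x)\le\operatorname{Gap}_{B_1,B_2}(w^N),$$
and (9) follows from (b).

In case (c), $V=\operatorname{dom}Q$, which gives (14). If $g_i$ is $\kappa_i$-Lipschitz and $\|v_i\|>\kappa_i$, then
$$g_i^*(v_i)\ge\sup_y\{\langle v_i,y\rangle-\kappa_i\|y\|\}-g_i(0)=+\infty .$$
So $V$ is bounded.

In case (d), each $g_i\Box l_i\in\Gamma(\mathcal G_i)$ is real-valued. The supremum defining $Q^*(Lx^N)$ is attained at every point of
$$\partial Q^*(Lx^N)=\prod_i\partial(g_i\Box l_i)(L_ix^N-r_i)\subseteq V.$$
This set is nonempty by (F2), which gives (14).

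It remains to bound $V$. We have $Lx^N\to L\bar x$ strongly. Under (d1) or (d2) this follows from (b). Under (d3), with modulus $\mu>0$, (13) yields $\frac\mu2\|x_{n+1}-\bar x\|^2\le t_n(\bar x,\bar{\mathbf v})\to0$, so $x^N\to\bar x$. In each case the set $\{L_ix^N-r_i:N\ge1\}$ has compact closure, on which the locally bounded operator $\partial(g_i\Box l_i)$ is bounded. ■

**Remark 4** Condition (7) was used only through $\beta+\rho<1$, so the theorem holds under this weaker condition. If $h=0$ and every $l_i$ is the indicator function of $\{0\}$, then $\eta$ and the $\nu_i$ can be taken arbitrarily large, and $\rho<1$ suffices. This covers both variants in [3, Remark 10].

**Remark 5** The proof of (b) in [3] adds four convexity inequalities, applies two polarization identities and two differently weighted Young inequalities, and checks the signs of four remainder terms. Here these steps are replaced by (11), one identity and one use of (10).

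The final iterate needs no separate treatment, because the passage from $w_N$ to $u$ is an edge of the path like any other. This same edge contributes the term $|u-w_N|^2$ to (12) and so bounds the iterates. As a result, (a) and the strong convergence in (d3) no longer depend on [18], or on the theory of maximally monotone and averaged operators behind it.

**Remark 6** The block-metric arguments of [5, 6, 12] need a three-point inequality for the smooth terms, a comparison of block operators and a three-point identity. They then bound the gap at the means of $u_n=(x_n,\mathbf v_n)$. These differ from $w^N$ by only $\mathcal O(1/N)$, but $f$ need not be continuous, so closeness alone does not transfer the bound. To reach Theorem 3(b) by that route, one must also estimate the first dual step and the last primal step separately.

For comparison on equal terms, the path argument gives the unshifted estimate in one display. The kernel $\psi(x,\mathbf v)=\varphi(x,\mathbf v)-\langle Lx,\mathbf v\rangle$, of the type used in [11], is convex by (10) and $\beta+\rho<1$. The iteration (8) reads $\nabla\psi(u_{n-1})-\nabla\psi(u_n)\in Tu_n$. Along the path $(p_0,\dots,p_{N+1})=(u_0,\dots,u_N,u)$ we get
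$$\sum_{n=1}^N\Delta(u_n,u)\le\langle\nabla\psi(u_0),u_0-u\rangle+\sum_{n=0}^N\langle\nabla\psi(p_n),p_{n+1}-p_n\rangle\le D_\psi(u,u_0).$$
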